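# A sharp efficiency bound for variance estimation from lagged second-order differences in equidistant nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Regressing the lagged Gasser-type estimators $s_1,\dots,s_k$ on a power of the lag gives a variance estimator whose mean square error is optimal to first order. We determine how far the next term can be reduced. Assume an equidistant design, normal errors, a bounded second derivative, and $\sqrt n\ll k\ll n/\log^2n$. Then the minimax relative mean square error over all measurable functions of $s_1,\dots,s_k$ is $2/n+\{\Lambda_2+o(1)\}n^{-3/2}$, where
$$\Lambda_2=\Big(\frac53\cdot\frac79\cdot\frac{17}{15}\cdot\frac{31}{33}\cdots\Big)^2=1.9857\ldots$$
Generalized least squares with the exact covariance matrix attains this bound, whereas ordinary least squares has the constant $2.458$ at its best bandwidth. For weighted averages of the $s_l$, we obtain the corresponding sharp bound under a fourth moment condition. Both results extend to ordinary differences of order at most four.

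## 1 Introduction

We observe
$$Y_i=m(i/n)+\epsilon_i\quad(i=1,\dots,n),$$
where $m$ is unknown and the errors are independent and identically distributed with mean zero and variance $\sigma^2$. Write $\gamma_j=\mathrm E(\epsilon^j)/\sigma^j$ and $\kappa=\gamma_4-1$. The law of $\epsilon/\sigma$ is fixed, with $0<\kappa<\infty$.

The differenced estimators of Rice (1984), Gasser et al. (1986) and Hall et al. (1990) do not reach the benchmark $\kappa\sigma^4/n$ for the mean square error (MSE). Müller and Stadtmüller (1999) and Tong and Wang (2005) combined first-order differences at many lags. At its best bandwidth, the Tong–Wang estimator has
$$\mathrm{MSE}=\sigma^4\Big\{\frac\kappa n+\frac{\sqrt{567\kappa}}{28}\,n^{-3/2}+o(n^{-3/2})\Big\},\tag{1}$$
and Tong et al. (2013) ranked the two proposals by the coefficient of $n^{-3/2}$. To cope with oscillating regression functions, Wang et al. (2017) used lagged second-order differences and showed that the first-order term remains optimal. Dai et al. (2017) developed the regression method for general difference sequences. In a change-point model, Hao et al. (2023) bounded the minimax risk of unbiased combinations of circular first-order differences.

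The expansions available for smooth regression concern particular weights, and they leave two questions open. The first is whether other weights give a smaller second term. Wang et al. (2017) argued from McElroy (1967) that generalized and ordinary least squares are asymptotically equivalent, but that argument concerns only the first term. The second is whether a nonlinear use of the lagged estimators can do better, for example through truncation, robust regression, or weights chosen from the lagged estimators themselves.

We answer both questions for the lagged estimators of Wang et al. (2017). With $k=o(n)$ lags, we find the smallest coefficient of $n^{-3/2}$ over all weights. Generalized least squares attains it for suitable $k$ when the kurtosis is known. With normal errors and $k=o(n/\log^2n)$, no measurable function of the lagged estimators has a smaller minimax coefficient. The optimal coefficient is about 19% below that of Wang et al. (2017) at their best bandwidth, but it exceeds the one in (1).

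Section 2 states the results, Sect. 3 compares the bound with existing estimators, and Sect. 4 discusses its scope. The proofs are in Appendices 1–7.

## 2 Main results

The main case is that of second-order differences, but the proofs cover orders up to four at no extra cost. We write $\|\cdot\|$ for the Euclidean norm of a vector and the $L^2(0,\infty)$ norm of a function. The operator and Frobenius norms are $\|\cdot\|_{op}$ and $\|\cdot\|_F$. Positive constants $c,C$ do not depend on $n$, $k$ or the weights.

### 2.1 Lagged differenced estimators

Except in Theorem 7(ii), let $r\in\{1,2,3,4\}$ and $d_j=(-1)^j\binom rj\binom{2r}r^{-1/2}$. Define
$$s_l=\frac1{n-rl}\sum_{i=1}^{n-rl}\Big(\sum_{j=0}^rd_jY_{i+jl}\Big)^2=Y^TD_lY\quad(1\le l\le k),$$
with $D_l$ symmetric, and let $S=(s_1,\dots,s_k)^T$. For $r=2$, $s_l$ is the lag-$l$ Gasser-type estimator.

For weights $b\in\mathbb R^k$, put $D=\sum_lb_lD_l$, $t=\sum_lb_l=\mathrm{tr}\,D$ and
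$$v(b)=\kappa\sum_iD_{ii}^2+2\sum_{i\ne j}D_{ij}^2.$$
Let $\mathbf m=(m(i/n))_{i\le n}$. When $t=1$, the usual formula for quadratic forms (Dette et al. 1998) reads
$$\mathrm{MSE}(b^TS)=\sigma^4v(b)+(\mathbf m^TD\mathbf m)^2+4\sigma^2\|D\mathbf m\|^2+4\gamma_3\sigma^3\sum_i(D\mathbf m)_iD_{ii}.\tag{2}$$

Set $\rho_j=-2\sum_{i=0}^{r-j}d_id_{i+j}$ for $1\le j\le r$, so that $\sum_j\rho_j=1$. Let $a_l=b_l/(n-rl)$, with $a_l=0$ unless $l\in\{1,\dots,k\}$. For integers $h\ge1$ and real $x>0$, define
$$\alpha=\sum_la_l,\qquad A(x)=\sum_{l\ge x}a_l,\qquad u_h=\sum_{j=1}^r\rho_ja_{h/j},\qquad q(x)=\sum_{j=1}^rd_j^2A(x/j).$$

**Lemma 1** *Let $k=o(n)$. Uniformly in $b$,*
$$v(b)=\frac{\kappa t^2}n+\{1+O(k/n)\}\,\Phi(a),\qquad\Phi(a)=n\|u\|^2+2\kappa\|q\|^2.$$
*Moreover, $\|a\|\le C\|u\|$ and $|n\alpha-t|\le2\sqrt{rk}\,\|q\|$.*

The first part of $\Phi$ comes from products of distinct errors and favours long lags. The second comes from the unequal use of observations near the two ends and favours short lags. For $r=2$, both parts couple the lags $l$ and $2l$.

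### 2.2 Estimation methodology

We keep the regression of $s_l$ on $(l/n)^{2r}$, but use the exact covariance matrix of $S/\sigma^2$ at $m=0$:
$$\Sigma_{ll'}=2\,\mathrm{tr}(D_lD_{l'})+(\gamma_4-3)\sum_i(D_l)_{ii}(D_{l'})_{ii}.$$
This matrix depends on the error law only through $\gamma_4$, and it is fully known for normal errors. Since $b^T\Sigma b=v(b)$, Lemma 1 shows that it is positive definite for large $n$. Let $X$ have rows $(1,(l/n)^{2r})$, and define
$$\hat\sigma^2_*=(1,0)(X^T\Sigma^{-1}X)^{-1}X^T\Sigma^{-1}S.$$
By the Gauss–Markov theorem, its weights minimize $v(b)$ subject to
$$\sum_lb_l=1,\qquad\sum_lb_ll^{2r}=0.\tag{3}$$

### 2.3 Asymptotic results

Define
$$P(z)=\sum_{j=1}^r\rho_jj^z,\qquad Q(z)=\sum_{j=1}^rd_j^2j^z,\qquad R=Q/P,$$
$$\Lambda_r=2\exp\int_{-\infty}^\infty\frac{\log|R(\frac12+\mathrm i\tau)|}{\cosh\pi\tau}\,\mathrm d\tau.$$
A series $F(z)=\sum_\nu c_\nu\nu^z$ acts on functions by $F[g](x)=\sum_\nu c_\nu g(x/\nu)$. Appendix 2 shows that $R$ is such a series. The following inequality identifies the best balance between the two parts of $\Phi$.

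**Lemma 2** *Over real $f$ in the Sobolev space $H^1(0,\infty)$ with $f(0)=1$,*
$$\inf\|f'\|\,\|R[f]\|=\Lambda_r/4.$$
*Furthermore, $\Lambda_1=1$ and*
$$\Lambda_2=\prod_{j=2}^\infty\Big(\frac{2^j+1}{2^j-1}\Big)^{2(-1)^j}.$$

The constant is a geometric mean of the kind that appears in Szegő's extremal theorem (Grenander and Szegő 1958). Numerical integration gives $\Lambda_3\approx2.66$ and $\Lambda_4\approx3.19$.

**Theorem 3** *Assume that $r\le4$ and $k=o(n)$. Then*
$$\min_{b:\,\sum b_l=1}v(b)\ge\frac\kappa n+\big\{\Lambda_r\sqrt{\kappa/2}-o(1)\big\}n^{-3/2}.$$
*The same bound holds for $\mathrm{MSE}(b^TS)/\sigma^4$ when $m$ is a polynomial of degree less than $r$. If $\gamma_3=0$, it holds for every $m$.*

**Theorem 4** *Assume that $r\le4$, $\gamma_4$ is known, $k=o(n)$ and $k/\sqrt n\to\infty$. Let $L_n\ge0$ satisfy*
$$L_n^2(k/n)^{2r}\sqrt{kn}\to0.\tag{4}$$
*Then, uniformly over $\sigma>0$ and $m$ with $\sup|m^{(r)}|\le L_n\sigma$,*
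$$\frac{\mathrm{MSE}(\hat\sigma_*^2)}{\sigma^4}=\frac\kappa n+\big\{\Lambda_r\sqrt{\kappa/2}+o(1)\big\}n^{-3/2}.$$

*Remark 1* For $r=2$ and fixed $L_n>0$, condition (4) is $k=o(n^{7/9})$. If $k/\sqrt n$ grows slowly enough, it allows any $L_n=o(n^{5/8})$. Thus the bound is also attained for strongly oscillating functions.

To treat nonlinear estimators, we condition on a growing number of quadratic forms.

**Lemma 5** *Let $Z\sim N(0,I_n)$, $n\ge3$ and $k\le n$. Let $E_1,\dots,E_k$ be symmetric matrices, orthonormal in the Frobenius inner product, with $\|\sum_jE_j^2\|_{op}\le\delta\le1$. If $B$ is symmetric and $\mathrm{tr}(BE_j)=0$ for all $j$, then*
$$\mathrm E\Big[\big\{\mathrm E(Z^TBZ-\mathrm{tr}\,B\mid Z^TE_1Z,\dots,Z^TE_kZ)\big\}^2\Big]\le C(\delta\log^2n)^{1/4}\|B\|_F^2,$$
*where $C$ is an absolute constant.*

Related results on asymptotic independence of Gaussian polynomials are due to Nourdin et al. (2016) and Tudor (2023). Our proof also uses Gaussian integration by parts. Here the bound must cover all measurable functions of nearly $n$ forms.

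Fix $L\ge0$ and $0<\theta_1<\theta_2$, and define
$$\mathcal R_n=\inf_T\ \sup_{\sigma^2\in[\theta_1,\theta_2],\ \sup|m^{(r)}|\le L\sigma}\ \frac{\mathrm E\{T(S)-\sigma^2\}^2}{\sigma^4},$$
where the infimum is over all measurable $T:\mathbb R^k\to\mathbb R$.

**Theorem 6** *Assume normal errors, $r\le4$ and $k=o(n/\log^2n)$. Then*
$$\liminf_{n\to\infty}n^{3/2}(\mathcal R_n-2/n)\ge\Lambda_r.$$
*If also $k/\sqrt n\to\infty$, then*
$$\mathcal R_n=\frac2n+\{\Lambda_r+o(1)\}n^{-3/2},$$
*and the Fisher information about $\sigma^2$ in $S$ at $m=0$ is $\{n-\Lambda_r\sqrt n/2+o(\sqrt n)\}/(2\sigma^4)$.*

*Remark 2* Under the conditions of the second part, replacing the data by the lagged Gasser-type estimators costs about $0.993\sqrt n$ observations, even if $m$ is known to be zero. Since $\Lambda_2>\sqrt{1134}/28\approx1.203$, no estimator covered by Theorem 6 with $r=2$ achieves (1) uniformly.

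## 3 Numerical comparisons

Suppose that $k\to\infty$, $k=o(n)$ and $\sum_lb_l=1$. Suppose also that $kb_l=K(l/k)+o(1)$ uniformly, with $K$ continuous on $[0,1]$. Taking Riemann sums in Lemma 1 gives
$$v(b)=\frac\kappa n+\frac{A_1+o(1)}{nk}+\{A_2+o(1)\}\frac{\kappa k}{n^2}.$$
Let $\bar K(x)=\int_x^1K$. For $r=1$, we have $A_1=\int_0^1K^2$ and $A_2=\frac12\int_0^1\bar K^2$. For $r=2$,
$$A_1=\frac19\int_0^1K(x)\{17K(x)-4K(x/2)\}\,\mathrm dx,\qquad A_2=\int_0^1\bar K(x)\Big\{\bar K(x)+\frac49\bar K(x/2)\Big\}\,\mathrm dx.$$
Least squares on $l^2$ has $K(x)=(9-15x^2)/4$, and least squares on $l^4$ has $K(x)=(25-45x^4)/16$. The best bandwidth gives the coefficient $2\sqrt{\kappa A_1A_2}$. Table 1 evaluates these formulas and involves no simulation.

**Table 1** Coefficient of $n^{-3/2}$ in $\mathrm{MSE}/\sigma^4$ for normal errors and $m=0$

| $r$ | Estimator | $A_1$ | $A_2$ | $k=\sqrt n$ | Best $k$ |
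|---|---|---|---|---|---|
| 2 | Least squares on $l^2$ (Dai et al. 2017) | 13/4 | 0.2426 | 3.735 | 2.511 |
| 2 | Least squares on $l^4$ (Wang et al. 2017) | 325/144 | 0.3346 | 2.926 | 2.458 |
| 2 | $\hat\sigma_*^2$ and the lower bound | | | | **1.986** |
| 1 | Least squares on $l^2$ (Tong and Wang 2005) | 9/4 | 9/112 | 2.411 | 1.203 |
| 1 | $\hat\sigma_*^2$ and the lower bound | | | | **1** |

## 4 Discussion

The loss in Theorem 6 is caused by reducing the data to $S$. For comparison, the residual-based estimator of Hall and Marron (1990) with a second-order kernel has a remainder of order $n^{-16/9}$ under their smoothness conditions. For weighted averages, neither longer lags nor another fixed difference sequence removes the $n^{-3/2}$ term.

**Theorem 7** *Assume one of the following:*

*(i) $d=(1,-2,1)/\sqrt6$ and $k<n/2$ is arbitrary;*

*(ii) $d$ is a fixed sequence of any order $r$, with $\sum d_j=0$, $\sum d_j^2=1$ and $d_0d_r\ne0$, and $k=o(n)$.*

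*Then there is $c=c(d,\kappa)>0$ such that $v(b)\ge\kappa/n+cn^{-3/2}$ for all large $n$ and all $b$ with $\sum b_l=1$.*

We have not determined the sharp constants in these wider settings. The bound for nonlinear estimators is proved only for normal errors, and it does not cover tuning rules that use the data beyond $S$. The effect of estimating $\gamma_4$ in $\hat\sigma_*^2$ also remains to be studied.

## Appendix 1: Proof of Lemma 1

Up to positive factors, the vectors $(\rho_j)$ for $r=1,\dots,4$ are
$$(1),\qquad(4,-1),\qquad(15,-6,1),\qquad(56,-28,8,-1).$$
In each case
$$\rho_1>\sum_{j\ge2}\sqrt j\,|\rho_j|.\tag{5}$$
The tightest case is $56>28\sqrt2+8\sqrt3+2\approx55.45$. In particular, $\|u\|\ge(\rho_1-\sum_{j\ge2}|\rho_j|)\|a\|\ge c\|a\|$.

Let $G_l=(n-rl)D_l$, so that $D=\sum_la_lG_l$. Then
$$(G_l)_{ii}=\sum_{j=0}^rd_j^2\,1\{jl<i\le n-(r-j)l\}.\tag{6}$$
Since $d_j^2=d_{r-j}^2$, it follows that $D_{ii}=\alpha-q(i)-q(n+1-i)$. The function $q$ is constant on each interval $(i-1,i]$ and vanishes beyond $rk$. Hence $t=n\alpha-2\sum_iq(i)$ and $|\sum_iq(i)|\le\sqrt{rk}\,\|q\|$. For $2rk<n$, we obtain
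$$\sum_iD_{ii}^2-\frac{t^2}n=2\|q\|^2-\frac4n\Big\{\sum_iq(i)\Big\}^2=2\|q\|^2\{1+O(k/n)\}.\tag{7}$$

For $rk<i\le n-rk$ and $1\le h\le rk$, we have $D_{i,i\pm h}=-u_h/2$. In each of the other $2rk$ rows, the off-diagonal part is a sum of at most $r(r+1)$ vectors of norm at most $\|a\|$. Therefore
$$(n-2rk)\|u\|^2\le2\sum_{i\ne j}D_{ij}^2\le(n+Ck)\|u\|^2.\tag{8}$$
Combining (7) and (8) proves the lemma. ∎

## Appendix 2: Proof of Lemma 2

Let $\mathcal A$ be the Banach algebra of series $F(z)=\sum_\nu c_\nu\nu^z$, with real coefficients and countably many $\nu>0$, under the norm $\sum_\nu|c_\nu|\max(\nu,1/\nu)^{1/2}$. Each $F\in\mathcal A$ acts boundedly on $L^2$ and on $H^1$, and products correspond to compositions. For $f\in H^1$ we have $F[f](0)=F(0)f(0)$.

The Mellin transform $g\mapsto(2\pi)^{-1/2}\int_0^\infty g(x)x^{-1/2+\mathrm i\tau}\mathrm dx$ is an $L^2$ isometry. Passing from $f$ to $F[f]$ multiplies the transform of $f$ by $F(\frac12+\mathrm i\tau)$. It multiplies the transform of $f'$ by $F(-\frac12+\mathrm i\tau)$.

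By (5) and a Neumann series, $1/P\in\mathcal A$, with only integer $\nu$ occurring. Thus $R\in\mathcal A$. The vectors $(d_j^2)_{j\ge1}$ are proportional to
$$(1),\qquad(4,1),\qquad(9,9,1),\qquad(16,36,16,1).$$
In each case one of the numbers $\sqrt j\,d_j^2$ exceeds the sum of the others. So $P(\frac12+\mathrm i\tau)$ and $Q(\frac12+\mathrm i\tau)$ are polynomials in $(2^{\mathrm i\tau},3^{\mathrm i\tau})$ with no zeros on the torus.

Fix $\eta>0$. By the Weierstrass theorem, the even function $\log|R(\frac12+\mathrm i\tau)|$ is uniformly within $\eta$ of a finite sum
$$\psi(\tau)=c_0+\sum_{j\ge1}c_j\cos\omega_j\tau,\qquad\omega_j>0.$$
Define
$$H(z)=\exp\sum_{j\ge1}c_j\frac{\sinh\{\omega_j(z+\frac12)\}}{\sinh\omega_j}.$$
Both $H$ and $1/H$ lie in $\mathcal A$. Let $\mu(\mathrm d\tau)=\mathrm d\tau/\cosh\pi\tau$. This is a probability measure, and
$$\int e^{\mathrm i\omega\tau}\,\mathrm d\mu=\frac1{\cosh(\omega/2)}.\tag{9}$$
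Direct evaluation gives
$$|H(-\tfrac12+\mathrm i\tau)|=1,\qquad|H(\tfrac12+\mathrm i\tau)|=e^{\psi(\tau)-c_0},\qquad H(0)^2=e^{\int\psi\,\mathrm d\mu-c_0}.$$
Put $g=H[f]$. Then $\|g'\|=\|f'\|$, $g(0)=H(0)f(0)$, and $\|R[f]\|$ is within a factor $e^{\pm\eta}$ of $e^{c_0}\|g\|$. Consequently
$$\frac{\|f'\|\,\|R[f]\|}{f(0)^2}\quad\text{is within a factor }e^{\pm2\eta}\text{ of}\quad\frac{\Lambda_r}2\cdot\frac{\|g'\|\,\|g\|}{g(0)^2}.$$
Now $g(0)^2=-2\int gg'\le2\|g\|\|g'\|$, with equality for $g(x)=e^{-x}$. Since $f\mapsto g$ is a bijection of $H^1$, letting $\eta\to0$ gives the infimum.

For $r=1$, $R=1/2$. For $r=2$, $2R(z)=(4+2^z)/(4-2^z)$, so
$$\log|2R(\tfrac12+\mathrm i\tau)|=2\sum_{h\text{ odd}}h^{-1}2^{-3h/2}\cos(h\tau\log2).$$
By (9),
$$\log\Lambda_2=\sum_{h\text{ odd}}\frac4{h2^h(2^h+1)}=\sum_{j\ge2}(-1)^j\sum_{h\text{ odd}}\frac4{h2^{jh}}=2\sum_{j\ge2}(-1)^j\log\frac{2^j+1}{2^j-1}.\qquad∎$$

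## Appendix 3: Proof of Theorem 3

Let $U(x)=\sum_{h\ge x}u_h$. Then $U=P[A]$, and hence $q=Q[A]=R[U]$. Let $f$ be the continuous function with $f(0)=\alpha=\sum_hu_h$ and $f'=-u_h$ on $(h-1,h)$. It has compact support, and $U=f(h-1)$ on $(h-1,h]$. Thus $\|f'\|=\|u\|$ and $\|f-U\|\le\|u\|$. Lemma 2 gives
$$\frac{\Lambda_r\alpha^2}4\le\|u\|\,(\|q\|+C\|u\|)\le\Big(\frac1{2\sqrt{2\kappa n}}+\frac Cn\Big)\Phi(a).\tag{10}$$

If $\Phi(a)>1/n$, the required bound follows directly from Lemma 1. Otherwise, Lemma 1 gives $|n\alpha-1|\le C\sqrt{k/n}$. Then (10) yields $\Phi(a)\ge\{\Lambda_r\sqrt{\kappa/2}-o(1)\}n^{-3/2}$ uniformly in $b$, and Lemma 1 again gives the bound.

For the statements about the MSE, note that the last term of (2) vanishes in both cases. ∎

## Appendix 4: Proof of Theorem 4

We first construct weights that satisfy (3) and nearly attain the bound. Fix a small $\eta>0$. By Lemma 2 and density, there is a compactly supported $f\in C^1[0,\infty)$ with $f(0)=1$ and $\|f'\|\|R[f]\|\le\Lambda_r/4+\eta$. This product is invariant under dilation of $f$, so we may assume that $\|f'\|^2=2\kappa\|R[f]\|^2$. Put
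$$w_l=f\{(l-1)/\sqrt n\}-f(l/\sqrt n),\qquad W(x)=\sum_{l\ge x}w_l.$$
Then $\sum_lw_l=1$, $\sqrt n\|w\|^2\to\|f'\|^2$, and $W(\sqrt n\,\cdot)\to f$ in $L^2$. Hence
$$n^{-1/2}\big(n\|w\|^2+2\kappa\|R[W]\|^2\big)\to2\sqrt{2\kappa}\,\|f'\|\,\|R[f]\|.$$

Choose a finite partial sum $F(z)=\sum_{\nu\le N}p_\nu\nu^z$ of $1/P$ such that $PF-1$ has norm at most $\eta$ in $\mathcal A$. Define
$$a_l^\circ=\sum_{\nu\le N,\ \nu\mid l}p_\nu w_{l/\nu}.$$
This sequence has $\sum_l|a_l^\circ|=O(1)$. It is supported on $l=O(\sqrt n)$, and hence on $l\le k$ for large $n$. Its tail sum is $F[W]$, so $q^\circ=(PF)[R[W]]$. Likewise, $u^\circ$ is the Dirichlet convolution of $w$ with the coefficients of $PF$. It follows that
$$|\alpha^\circ-1|\le\eta,\qquad\|u^\circ\|\le(1+\eta)\|w\|,\qquad\|q^\circ\|\le(1+\eta)\|R[W]\|.$$
Therefore $\Phi(a^\circ)\le\{\Lambda_r\sqrt{\kappa/2}+C\eta+o(1)\}\sqrt n$.

Now let $a_l=a_l^\circ-\lambda/k$ for $l\le k$, with $\lambda$ chosen so that $\sum_l(n-rl)l^{2r}a_l=0$. Then $\lambda=O\{(\sqrt n/k)^{2r}\}$. The subtracted sequence has
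$$\Phi=O\{\lambda^2(n/k+k)\}=o(\sqrt n).$$
Since $\Phi^{1/2}$ is a norm, the bound on $\Phi(a^\circ)$ also holds for $\Phi(a)$. Moreover, $\sum_l(n-rl)a_l=n\{\alpha^\circ+o(1)\}$. Dividing the weights $(n-rl)a_l$ by this sum gives weights that satisfy (3).

From now on let $b$ denote the weights of $\hat\sigma_*^2$. Apply Lemma 1 to the weights just constructed, let $n\to\infty$, and then let $\eta\to0$. By the minimizing property of $b$ and Theorem 3,
$$v(b)=\kappa/n+\{\Lambda_r\sqrt{\kappa/2}+o(1)\}n^{-3/2}.\tag{11}$$

It remains to bound the other terms of (2). By (11) and Lemma 1,
$$\|q\|=O(n^{-3/4}),\qquad\sum_l|a_l|\le\sqrt k\,\|a\|=O(k^{1/2}n^{-5/4}).$$
Each lag-$l$ difference of $m$ is at most $L_n\sigma(l/n)^r$ in absolute value. Therefore (4) gives
$$|\mathbf m^TD\mathbf m|\le C\sigma^2L_n^2(k/n)^{2r}k^{1/2}n^{-1/4}=o(\sigma^2n^{-3/4}),$$
$$\|D\mathbf m\|^2\le C\sigma^2L_n^2(k/n)^{2r}kn^{-3/2}=o(\sigma^2n^{-3/2}).$$
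Finally, $D$ annihilates constants, so $D_{ii}$ may be replaced by $D_{ii}-1/n$ in the last term of (2). By (7), that term is at most $C\sigma^3\|D\mathbf m\|\|q\|=o(\sigma^4n^{-3/2})$ in absolute value. ∎

## Appendix 5: Proof of Lemma 5

We use two standard inequalities. First, an $n_1\times n_2$ matrix $N$ with centred jointly Gaussian entries satisfies
$$\mathrm E\|N\|_{op}\le\big\{2\log(n_1+n_2)\max(\|\mathrm EN^TN\|_{op},\|\mathrm ENN^T\|_{op})\big\}^{1/2}\tag{12}$$
(Tropp 2015, Theorem 4.1.1). Second, a locally Lipschitz vector field $V$ on $\mathbb R^n$ satisfies
$$\mathrm E\{Z^TV(Z)-\mathrm{div}\,V(Z)\}^2\le\mathrm E\|V(Z)\|^2+\mathrm E\|\nabla V(Z)\|_F^2\tag{13}$$
whenever the right side is finite (Nualart 2006, Proposition 1.3.1).

For $x\in\mathbb R^n$ and $y\in\mathbb R^k$, define the $n\times k$ matrix $J(x)=(E_1x,\dots,E_kx)$ and let $M_y=\sum_jy_jE_j$. Then
$$J(x)y=M_yx,\qquad\|M_y\|_F=\|y\|,\qquad\|J(x)\|_F^2\le\delta\|x\|^2,\qquad J(x)^Tx'=J(x')^Tx.$$

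*Step 1: $J(Z)$ is well conditioned.* We have $\mathrm EJ(Z)^TJ(Z)=I_k$ and $\mathrm EJ(Z)J(Z)^T=\sum_jE_j^2$. By (12), $\mathrm E\|J(Z)\|_{op}\le C\sqrt{\log n}$.

Let $\Gamma(x)$ be the $nk\times k$ matrix of the map $y\mapsto(M_yE_jx)_{j\le k}$. For unit vectors $y\in\mathbb R^k$ and $w=(w_j)\in(\mathbb R^n)^k$,
$$\mathrm E\|\Gamma(Z)y\|^2=\sum_j\|M_yE_j\|_F^2\le\delta,$$
$$\mathrm E\|\Gamma(Z)^Tw\|^2=\sum_i\Big\|\sum_jE_jE_iw_j\Big\|^2\le\delta\sum_{i,j}\|E_iw_j\|^2\le\delta^2.$$
The middle inequality holds because the block row $(E_1,\dots,E_k)$ has operator norm at most $\sqrt\delta$. By (12), $\mathrm E\|\Gamma(Z)\|_{op}\le C\sqrt{\delta\log n}$.

Let $Z_1,Z_2$ be independent copies of $Z$. The vectors $(Z_1\pm Z_2)/\sqrt2$ are also independent copies. Jensen's inequality and the linearity of $J$ therefore give
$$\mathrm E\|J(Z)^TJ(Z)-I_k\|_{op}\le2\,\mathrm E\|N\|_{op},\qquad N=J(Z_2)^TJ(Z_1).$$
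Given $Z_1$, the matrix $N$ is centred Gaussian. For unit $y$,
$$\mathrm E(\|Ny\|^2\mid Z_1)=\|J(M_yZ_1)\|_F^2\le\delta\|J(Z_1)\|_{op}^2,$$
$$\mathrm E(\|N^Ty\|^2\mid Z_1)=\|M_yJ(Z_1)\|_F^2\le\|\Gamma(Z_1)\|_{op}^2.$$
Applying (12) conditionally gives $\mathrm E\|N\|_{op}\le C\sqrt\delta\log n$. Let $\ell(x)$ be the smallest singular value of $J(x)$. By Markov's inequality,
$$p:=\Pr\{\ell(Z)<1/2\}\le C\sqrt\delta\log n.\tag{14}$$

*Step 2: a small vector field.* Write $J=J(x)$. Where $\ell(x)>0$, define
$$y=(J^TJ)^{-1}J^TBx,\qquad w=Jy,\qquad e=Bx-w,\qquad\Pi=J(J^TJ)^{-1}J^T.$$
Then $J^Te=0$ and $\|e\|\le\|Bx\|$. Differentiating $w=Jy$ and $J^Te=0$ gives
$$\nabla w=M_y+J\nabla y,\qquad J(e)^T+J^T(B-M_y-J\nabla y)=0.$$
Hence
$$\nabla w=(I-\Pi)M_y+J(J^TJ)^{-1}\{J(e)+BJ\}^T.$$
On the set $\{\ell\ge1/4\}$ it follows that
$$\|w\|+\|\nabla w\|_F\le C\big(\|J^TBx\|+\sqrt\delta\,\|Bx\|+\|BJ\|_F\big).\tag{15}$$
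At $x=Z$, each of the three terms in parentheses has second moment at most $2\delta\|B\|_F^2$. Indeed, $\mathrm E\|BZ\|^2=\|B\|_F^2$ and $\mathrm E\|BJ\|_F^2=\sum_j\|BE_j\|_F^2\le\delta\|B\|_F^2$. Also, because $\mathrm{tr}(E_jB)=0$,
$$\mathrm E\|J^TBZ\|^2=\sum_j\mathrm{var}(Z^TE_jBZ)\le2\sum_j\|E_jB\|_F^2.$$

Let $\chi=\min\{1,(4\ell-1)_+\}$. This function is $4\sqrt\delta$-Lipschitz. Define $V=Bx-\chi e$, with $V=Bx$ where $\chi=0$. Then $V$ is locally Lipschitz and $J^TV=J^TBx$. Almost everywhere,
$$V=(1-\chi)Bx+\chi w,\qquad\nabla V=(1-\chi)B+\chi\nabla w-e(\nabla\chi)^T.$$
Using (15), $\mathrm E\|BZ\|^4\le3\|B\|_F^4$ and the Cauchy–Schwarz inequality, we obtain
$$\mathrm E\|V(Z)\|^2+\mathrm E\|\nabla V(Z)\|_F^2\le C(\delta+\sqrt p)\|B\|_F^2.\tag{16}$$

*Step 3: integration by parts.* Let $F(x)=g(x^TE_1x,\dots,x^TE_kx)$, with $g$ smooth and compactly supported. The gradient of $F$ lies in the column space of $J$. Two Gaussian integrations by parts give
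$$\mathrm E\{F\,(Z^TBZ-\mathrm{tr}\,B)\}=\mathrm E\{(\nabla F)^TBZ\}=\mathrm E\{(\nabla F)^TV\}=\mathrm E\{F\,(Z^TV-\mathrm{div}\,V)\}.$$
By (13), (14) and (16), the square of this quantity is at most $C(\delta\log^2n)^{1/4}\|B\|_F^2\,\mathrm EF^2$. Such $F$ are dense among the square integrable functions of the $k$ quadratic forms, which proves the lemma. ∎

## Appendix 6: Proof of Theorem 6

Take $m=0$ and $\theta=\sigma^2$, so that $Y=\sqrt\theta Z$ and $S=\theta S_0$, where $S_0=(Z^TD_lZ)_{l\le k}$. Let $\mathcal V$ be the span of $D_1,\dots,D_k$, and let $E_1,\dots,E_k$ be a Frobenius-orthonormal basis of it.

We first check the hypothesis of Lemma 5. The sum $\sum_j\|E_jx\|^2$ is the squared Hilbert–Schmidt norm of the map $D\mapsto Dx$ on $\mathcal V$. Factor this map as $D\mapsto a\mapsto\sum_la_lG_lx$. By (8) and Lemma 1, the first factor has operator norm at most $C/\sqrt n$. Since $\|G_l\|_{op}\le(\sum_j|d_j|)^2$, the second has Hilbert–Schmidt norm at most $C\sqrt k\,\|x\|$. Thus we may take $\delta=Ck/n$, and $\delta\log^2n\to0$.

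Write $I=D^*+B$, where $D^*$ is the orthogonal projection of $I$ onto $\mathcal V$. For normal errors $v(b)=2\|D\|_F^2$, and $\mathrm{tr}\,D=\mathrm{tr}(DD^*)$ on $\mathcal V$. Hence
$$v_n:=\min_{\sum b_l=1}v(b)=\frac2{\|D^*\|_F^2},\qquad\|B\|_F^2=n-\frac2{v_n}.$$
Theorem 3 gives $\|B\|_F^2\ge\{\Lambda_r/2-o(1)\}\sqrt n$. If $k/\sqrt n\to\infty$, then (11) gives asymptotic equality.

The score for $\log\theta$ is $\xi=(\|Z\|^2-n)/2$, and the score based on $S$ is $\bar\xi=\mathrm E(\xi\mid S_0)$. Let $\beta=Z^TBZ-\mathrm{tr}\,B$, so that $\mathrm E\beta^2=2\|B\|_F^2$. Since $Z^TD^*Z$ is a function of $S_0$, we have $2(\xi-\bar\xi)=\beta-\mathrm E(\beta\mid S_0)$. Lemma 5 now gives
$$\mathrm E\bar\xi^2=\frac n2-\mathrm E(\xi-\bar\xi)^2=\frac12\big[n-\{1-o(1)\}\|B\|_F^2\big].\tag{17}$$
This proves the statement about Fisher information.

For the risk bound we use the van Trees argument (Gill and Levit 1995). Truncating $T$ to $[\theta_1,\theta_2]$ does not increase its risk, so we may assume that $T$ is bounded. Give $\theta$ a fixed $C^1$ density $\varphi$ on this interval, independently of $Z$. Choose $\varphi$ to vanish at the endpoints, with $\zeta=\theta\varphi'(\theta)/\varphi(\theta)$ square integrable; a squared cosine density will do. If $p_\theta$ is the density of $Y$, integration by parts in $\theta$ gives
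$$1=\iint(T-\theta)\,\partial_\theta(\varphi p_\theta)=\mathrm E\{(T/\theta-1)(\xi+\zeta)\}=\mathrm E\{(T/\theta-1)(\bar\xi+\zeta)\}.$$
The last step holds because $T$ is a function of $(\theta,S_0)$. The variable $\bar\xi$ is centred and independent of $\zeta$. The Cauchy–Schwarz inequality and (17) therefore yield
$$\mathcal R_n\ge\frac1{\mathrm E\bar\xi^2+\mathrm E\zeta^2}\ge\frac2n+\{\Lambda_r-o(1)\}n^{-3/2}.$$

If $k/\sqrt n\to\infty$, apply Theorem 4 to the first $\min(k,\lfloor\sqrt n\log n\rfloor)$ lags. Condition (4) then holds with $L_n=L$, which gives the matching upper bound. ∎

## Appendix 7: Proof of Theorem 7

(i) For integers $0\le j\le(n-1)/2$, let $F_j=\sum_{l\le j}a_l-1/n$. By (6),
$$6(D_{j+1,j+1}-1/n)=4F_j+F_{\lfloor j/2\rfloor}+F_{\lfloor(n-1-j)/2\rfloor}.$$
Both index maps on the right are at most two-to-one, and $4-2\sqrt2>1$. Hence $\sum_i(D_{ii}-1/n)^2\ge\|F\|^2/36$.

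Next, $D_{i,i+h}=-u_h/2$ whenever $h<i\le n-2h$. Since $u_h=(4a_h-a_{h/2})/3$, we get
$$2\sum_{i\ne j}D_{ij}^2\ge\frac n2\sum_{h\le n/6}u_h^2\ge\frac n2\sum_{l\le n/6}a_l^2.$$
Thus $v(b)-\kappa/n\ge c\,(\|F\|^2+n\sum_{l\le n/6}a_l^2)$. For $n\ge36$ and $0\le j\le\sqrt n$,
$$n^{-2}=\Big(\sum_{l\le j}a_l-F_j\Big)^2\le2F_j^2+2\sqrt n\sum_{l\le n/6}a_l^2.$$
Averaging over these $j$ gives $\|F\|^2+n\sum_{l\le n/6}a_l^2\ge n^{-3/2}/2$, as required.

(ii) Define $u,q,P,Q$ as before, and let $q^*$ be the function $q$ for the reversed difference sequence. Now $D_{ii}=\alpha-q(i)-q^*(n+1-i)$. The lower estimates in (7) and (8) do not use (5), and they give
$$v(b)-\kappa/n\ge(1-2rk/n)\Psi,\qquad\Psi=n\|u\|^2+\kappa\|q\|^2+\kappa\|q^*\|^2.$$
Also $|n\alpha-1|\le C\sqrt{k\Psi}$. We may assume that $\Psi\le1/n$, so that $n\alpha\to1$. Since $\Psi\ge2\sqrt{\kappa n}\,\|u\|\|q\|$, it suffices to show that $\alpha^2\le C\|u\|\|q\|$.

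Let $F(z)=\sum_la_ll^z$ and $z_\pm=\pm\frac12+\mathrm i\tau$. Then $P(z)F(z)=\sum_hu_hh^z$. By (9) and Hilbert's inequality,
$$\int|P(z_-)F(z_-)|^2\,\mathrm d\mu=\sum_{h,h'}\frac{2u_hu_{h'}}{h+h'}\le2\pi\|u\|^2.$$
Also $Q(z)F(z)/z=\int_0^\infty q(x)x^{z-1}\mathrm dx$ for $\operatorname{Re}z>0$, so the Mellin isometry gives
$$\int|Q(z_+)F(z_+)/z_+|^2\,\mathrm d\mu\le2\pi\|q\|^2.$$

The harmonic measure of the strip $|\operatorname{Re}z|<1/2$, seen from $0$, is $\mu/2$ on each edge. The functions $F,P,Q$ are entire, bounded on the strip, and not identically zero. Their log moduli are therefore $\mu$-integrable on both edges, and subharmonicity gives
$$\log\alpha^2=2\log|F(0)|\le\int\log|F(z_-)|\,\mathrm d\mu+\int\log|F(z_+)|\,\mathrm d\mu.$$
By Jensen's inequality and the two preceding bounds, the right side is at most
$$\log(2\pi\|u\|\|q\|)-\int\log|P(z_-)Q(z_+)/z_+|\,\mathrm d\mu.$$
The last integral is finite and depends only on $d$. ∎

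## References

Dai W, Tong T, Zhu L (2017) On the choice of difference sequence in a unified framework for variance estimation in nonparametric regression. Stat Sci 32:455–468

Dette H, Munk A, Wagner T (1998) Estimating the variance in nonparametric regression: what is a reasonable choice? J R Stat Soc B 60:751–764

Gasser T, Sroka L, Jennen-Steinmetz C (1986) Residual variance and residual pattern in nonlinear regression. Biometrika 73:625–633

Gill RD, Levit BY (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1:59–79

Grenander U, Szegő G (1958) Toeplitz forms and their applications. University of California Press, Berkeley

Hall P, Kay JW, Titterington DM (1990) Asymptotically optimal difference-based estimation of variance in nonparametric regression. Biometrika 77:521–528

Hall P, Marron JS (1990) On variance estimation in nonparametric regression. Biometrika 77:415–419

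Hao N, Niu YS, Xiao H (2023) Equivariant variance estimation for multiple change-point model. Electron J Stat 17; arXiv:2108.09431

McElroy FW (1967) A necessary and sufficient condition that ordinary least-squares estimators be best linear unbiased. J Am Stat Assoc 62:1302–1304

Müller HG, Stadtmüller U (1999) Discontinuous versus smooth regression. Ann Stat 27:299–337

Nourdin I, Nualart D, Peccati G (2016) Strong asymptotic independence on Wiener chaos. Proc Am Math Soc 144:875–886

Nualart D (2006) The Malliavin calculus and related topics, 2nd edn. Springer, Berlin

Rice JA (1984) Bandwidth choice for nonparametric regression. Ann Stat 12:1215–1230

Tong T, Ma Y, Wang Y (2013) Optimal variance estimation without estimating the mean function. Bernoulli 19:1839–1854

Tong T, Wang Y (2005) Estimating residual variance in nonparametric regression using least squares. Biometrika 92:821–830

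Tropp JA (2015) An introduction to matrix concentration inequalities. Found Trends Mach Learn 8:1–230

Tudor CA (2023) Multidimensional Stein method and quantitative asymptotic independence. arXiv:2302.09946

Wang WW, Lin L, Yu L (2017) Optimal variance estimation based on lagged second-order difference in nonparametric regression. Comput Stat 32:1047–1063
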